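# A Direct Reduction from Vertex Cover to the Optimal Factoring Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Optimal Factoring Problem (OFP) asks for the cheapest way to multiply a collection of tables, two at a time, while summing out variables. Bloemeke and Valtorta [BV98] proved that its decision version is NP-complete, even for two-state variables, by appealing to the hardness of treewidth. In this paper we give a short proof that assumes only the NP-completeness of Vertex Cover. The instance has one set for each edge of a graph and three large sets. In an optimal ordering, the step at which the large sets first meet dominates the cost, and that step spells out a minimum vertex cover. The same sets work for every number of states $b \ge 2$.

## 1 Overview

Li and D'Ambrosio [LD94] introduced OFP to plan the computation of joint beliefs in Bayesian networks, and conjectured that it is NP-hard. The conjecture was proved in [BV98] by reduction from the secondary problem of non-serial dynamic programming. That reduction picks a base so large that the biggest table determines the total cost, and then copies variables to return to base 2. The hardness of minimizing the biggest table is imported from the theorem of Arnborg, Corneil and Proskurowski [ACP87] on treewidth, which in turn rests on the hardness of cutwidth.

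The treewidth theorem now has simpler proofs, one from pathwidth [BBJ+23] and one, due to Bonnet [Bon24], directly from 3-SAT. The simplest earlier route to the hardness of OFP that we know consists of Bonnet's proof, a translation between tree decompositions and combination orderings, and the two steps of [BV98]. Hardness is also known for ordering tensor contractions [LSW97] [XZL+23]. There each index has its own numerical range, so those theorems do not by themselves cover two-state variables.

The closest work to ours is [Bon24], and we take from it the idea of our lower bound. If the three classes of a tripartite graph are made into cliques, then the bag at which they meet in a tree decomposition is a vertex cover. A related reduction for treedepth appears in [BNS25].

What we add is padding that makes the meeting step dominate all the others. It exploits the factor $3/2$ familiar from the comparison of treewidth with branchwidth [RS91]. With the padding, each of the three sides can be combined in an arbitrary order. This removes the blown-up gadgets, the replacement lemma and the bag-by-bag estimates of [Bon24]. It also lets us work with the total cost directly, so that we need neither tree decompositions nor a change of base.

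Sections 2 to 4 give the background and state the theorem. Section 5 gives the reduction and Section 6 proves it correct.

## 2 Symbolic Probabilistic Inference

The belief in a set $T$ of variables is the product of the conditional probability tables of the network, summed over the variables outside $T$. Symbolic Probabilistic Inference [LD94] multiplies the tables two at a time, and sums out a variable outside $T$ as soon as no other table mentions it. If every variable has $b$ states, a product involving $d$ variables takes $b^d$ multiplications.

For example, consider

$$\sum_{X,Y,Z} f(X,Y)\,g(X,Z)\,h(Y,Z).$$

Whichever two tables are multiplied first, that step costs $b^3$ and the remaining step costs $b^2$. If $X$, $Y$ and $Z$ each stand for a block of $w$ variables, the costs become $b^{3w}$ and $b^{2w}$. This example will be our padding.

## 3 Vertex Cover

A *vertex cover* of a graph $G$ is a set of vertices containing an endpoint of every edge. We write $\tau(G)$ for the least size of a vertex cover.

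**Definition 1 (Vertex Cover)** *Given a graph $G$ on $n$ vertices and an integer $0 \le k \le n$, is $\tau(G) \le k$?*

This problem is NP-complete [Kar72], and that is the only result we use without proof. A graph is *tripartite* if its vertices are divided into three classes so that every edge joins two different classes. The following observation goes back to Poljak [Pol74].

**Lemma 1 (Three Classes)** *Vertex Cover is NP-hard for tripartite graphs that have no isolated vertices and are given together with their classes.*

Replacing an edge $uv$ by a path $u,x,y,v$ through two new vertices raises $\tau$ by exactly one. Indeed, a cover of the old graph contains $u$, say, and adding $y$ gives a cover of the new graph. Conversely, take a cover of the new graph. If it contains both $x$ and $y$, replace $x$ by $u$. It now contains exactly one of them, say $y$. Hence it contains $u$, and deleting $y$ leaves a cover of the old graph.

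Given any graph, delete its isolated vertices and replace every edge in this way. This raises $\tau$ by the original number of edges. The old vertices, the $x$'s and the $y$'s form the three classes.

□

## 4 Optimal Factoring Problem

A *factoring* is a list $S$ of subsets of a set $V$ of variables, one subset for each table. We are also given a target $T \subseteq V$ and an integer base $b$.

A *combination* removes two sets $A$ and $B$ from the list. It inserts the set of those variables of $A \cup B$ that lie in $T$ or in one of the remaining sets. Its *exponent* is $|A \cup B|$ and its cost is $b^{|A\cup B|}$. A *combination ordering* is a sequence of $|S|-1$ combinations, which leaves a single set. The cost of the ordering is the sum of the costs of its combinations. This is the function $\mu$ of [BV98], written without recursion.

**Definition 2 (OFP($c$))** *Given $V$, $S$, $T$, $b$ and an integer $c$ in binary, is there a combination ordering of cost less than $c$?*

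**Theorem 1 (NP-completeness of OFP($c$) [BV98])** *The problem OFP($c$) is NP-complete. It remains so when $T=\emptyset$ and $b$ is any fixed integer that is at least 2.*

## 5 Reduction

Fix $b \ge 2$. Let $(G,k)$ be an instance as in Lemma 1, with $n$ vertices, $m$ edges and classes $U_1,U_2,U_3$. Put $w=n+m+1$.

- The variables are the vertices of $G$, together with three disjoint blocks $P_{12},P_{13},P_{23}$ of $w$ new *padding* variables each.
- For each edge $uv$ of $G$, the factoring $S$ contains the set $\{u,v\}$.
- It also contains three *hubs*:
$$H_1=U_1\cup P_{12}\cup P_{13},\qquad H_2=U_2\cup P_{12}\cup P_{23},\qquad H_3=U_3\cup P_{13}\cup P_{23}.$$
- The target is $T=\emptyset$ and the bound is $c=b^{3w+k+1}$.

The number $c$ has $O(n+m)$ bits, so the construction takes polynomial time.

## 6 Proof of Theorem 1

At any stage of an ordering, each current set has been built from a *group* of original sets, and these groups partition $S$. A combination therefore divides $S$ into three *parts*: the groups of its two operands, and the rest (which may be empty). We call a variable *shared* if it occurs in original sets from at least two of the parts.

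**Lemma 2 (Shared Variables)** *For the factoring of Section 5, the exponent of a combination is its number of shared variables.*

We claim that each current set consists of the variables that occur both inside and outside its group. This holds at the start, because every variable occurs in at least two original sets. Suppose it holds before $A$ and $B$ are combined. Then $A\cup B$ is exactly the set of shared variables, and the combination keeps exactly those that occur in the third part. These are the variables that occur both inside and outside the merged group. The claim and the lemma follow by induction.

□

**Lemma 3 (From an Ordering to a Cover)** *Every combination ordering costs at least $b^{3w+\tau(G)}$.*

Consider the first combination that brings two hubs into one group. Each of its three parts contains exactly one hub, so all $3w$ padding variables are shared.

Let $uv$ be an edge. The hub containing $u$ and the hub containing $v$ lie in different parts, and the set $\{u,v\}$ cannot lie in both. Hence $u$ or $v$ is shared. The shared vertices thus form a vertex cover, and by Lemma 2 the exponent of this combination is at least $3w+\tau(G)$.

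□

**Lemma 4 (From a Cover to an Ordering)** *Some combination ordering costs less than $b^{3w+\tau(G)+1}$.*

Let $C$ be a minimum vertex cover. We divide $S$ into three parts, placing $H_i$ in part $i$. An edge has at most one endpoint outside $C$. If it has one, place the edge with the hub containing that endpoint, and otherwise place it anywhere. Every vertex outside $C$ now occurs in only one part.

Combine each part into a single set, in any order. This takes $m$ combinations in all. Then combine the results of parts 1 and 2, and finally combine that set with the result of part 3.

When parts 1 and 2 are combined, only padding variables and vertices of $C$ can be shared. By Lemma 2 the exponent is at most $3w+\tau(G)$.

Each of the other $m+1$ combinations misses a whole block of padding, and so has exponent at most $2w+n$. Indeed, only two blocks occur within any one part, and $P_{12}$ has been eliminated before the last combination. Since $m+1<b^{m+1}$ and $w=n+m+1$, the total cost is at most

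$$b^{3w+\tau(G)}+(m+1)\,b^{2w+n}\;<\;b^{3w+\tau(G)}+b^{3w}\;\le\;b^{3w+\tau(G)+1}.$$

□

If $\tau(G)\le k$, Lemma 4 gives an ordering of cost less than $c$. If $\tau(G)\ge k+1$, Lemma 3 shows that there is none. By Lemma 1, OFP($c$) is therefore NP-hard for $T=\emptyset$ and each fixed $b\ge2$.

Finally, the unrestricted problem is in NP. An ordering is a certificate: we carry out its $|S|-1$ combinations and add their costs. Each cost is at most $b^{|V|}$ and so has polynomially many bits. This proves Theorem 1.

## 7 Conclusions

We proved that OFP($c$) is NP-complete, with an empty target and any fixed number $b\ge2$ of states, by a reduction from Vertex Cover that does not pass through a width parameter. Lemmas 3 and 4 also identify the source of the hardness. If $\mu^*$ is the least cost of an ordering for the factoring of Section 5, then

$$\lfloor \log_b \mu^* \rfloor = 3w+\tau(G).$$

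On these instances, the difficulty already lies in deciding which of three large tables should absorb each small one.
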